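\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CG}{\mathcal{G}}

\title{Percolation and the Collapse of Dropout Neural Networks with Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dropout trains a Neural Network (NN) on random subnetworks. In a deep NN, the probability $\theta$ that such a subnetwork joins the input to the output can be very small. Devlin and Sanders (2025) showed that an NN without biases and with uniformly bounded gradients then stays near its initialisation until the sum of the step sizes is of order $1/\theta$. They left the case with biases open.

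We prove that biases can make the breakdown more severe. Consider a convex loss, an affine output layer and square-summable step sizes. If the last two hidden layers are logistic, then unmodified dropout drives the NN from any initialisation to the best constant predictor, and keeps it there until the sum of the step sizes is of order $1/\theta^2$. The other layers are arbitrary, and no gradient bound is assumed. The result extends to activations such as $\tanh$ when the last hidden biases are non-zero, the steps are small and the output layer starts near the constant predictor. The exponent $2$ is optimal. We also find the decay rate of $\theta$ for dropconnect, which determines its critical probability.
\end{abstract}

\section{Introduction}

Dropout~\cite{Hinton,Srivastava} and dropconnect~\cite{Wan} are standard tools against overfitting. In every step of Stochastic Gradient Descent (SGD), they delete each neuron or each weight with probability $p$ and train what is left. The remaining subnetwork is a sample of site or bond percolation. Its output can depend on its input only if it contains a path from one to the other. Let $\theta$ denote the probability of such a crossing.

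Devlin and Sanders~\cite{DS} turned this observation into a bound on training. Write $w_t$ for the parameters, $\alpha_t$ for the step sizes, and $\tau_T:=\sum_{t<T}\alpha_t$. Their main theorem reads
\begin{equation}\label{eq:DS}
\E|w_T-w_0|\le M\theta\,\tau_T .
\end{equation}
It has two hypotheses. The expected norm of the gradient estimate must be at most $M$ on the whole parameter space, and the update must vanish whenever there is no crossing. The first already fails for the quadratic loss with an affine output layer. The second generally fails once there are biases, because these keep the layers near the output active in every step. For NNs with biases, \cite{DS} gives a heuristic argument and leaves a proof as an open problem.

The difficulty is that the parameters now do move. One must find out where they go, and exclude that their motion amplifies the rare steps that see the input. We do so by following the output layer, in which the loss is convex. The paper proceeds as follows:
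\begin{itemize}
\item Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:lit} reviews earlier work.
\item Section~\ref{sec:perc} finds the decay rate of $\theta$ for dropconnect. Proposition~\ref{prop:bond} closes the gap in the critical probability that remained in~\cite{DS}.
\item Section~\ref{sec:break} proves the breakdown for NNs with biases. Theorem~\ref{thm:main}, our main result, shows that the NN collapses to a constant function, and replaces $\theta$ in \eqref{eq:DS} by $\theta^2$ up to an initial transient. Proposition~\ref{prop:sharp} shows that no higher power is possible.
\end{itemize}
All proofs are collected in Appendices~\ref{app:A} and~\ref{app:B}.

Theorem~\ref{thm:main} has hypotheses of its own, on the loss, the step sizes and the last few layers. Proposition~\ref{prop:any} records the weaker statements that we can prove without them. As in~\cite{DS}, the results are informative only when $\theta$ is small, which requires the depth to be very large relative to the width.

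\subsection{Previews of the results}

Take an NN with $n$ hidden layers of fixed width $W$, and train it by dropconnect with $\alpha_t=\alpha/(t+1)$. Under the two hypotheses above, \cite{DS} shows that the parameters do not move, as $n\to\infty$, if
\[
T\le\exp\bigl(\exp(c\,n\,p^{W^2})\bigr),\qquad c<1 .
\]
Now give the NN biases, logistic hidden neurons and an affine output, and use the quadratic loss with bounded labels $Y$. Start from any parameters with bounded entries, for instance those of a good predictor. Proposition~\ref{prop:bond} and Corollary~\ref{cor:time} show that the trained NN converges in probability to the constant $\E Y$, uniformly over its inputs, if $T\to\infty$ and
\[
T\le\exp\bigl(\exp(c\,n\,2^Wp^{W^2})\bigr),\qquad c<2,
\]
provided that $W$ is large enough in terms of $c$ and $p$. The factor $2^W$ comes from percolation. The doubled range of $c$ comes from the biases.

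\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector or of a collection of parameters, and $\|\cdot\|$ for the operator norm. Throughout, $p\in(0,1)$ and $q:=1-p$.

\subsection{Deep learning}

An NN with $L\ge2$ hidden layers and parameters $w=(A_k,b_k)_{k=1}^{L+1}$ computes
\[
h_0=x,\qquad h_k=\sigma_k(A_kh_{k-1}+b_k),\qquad F(x,w)=h_{L+1},
\]
where the activations $\sigma_k$ act coordinatewise. Each $\sigma_k$ comes with a function $\sigma_k'$, equal to its derivative wherever that exists. Jacobians are those computed from the $\sigma_k'$ by the chain rule, as in backpropagation. We give names to the last two parameter blocks:
\[
u:=(A_L,b_L),\qquad a:=(A_{L+1},b_{L+1}).
\]
All parameters other than $a$ are called \emph{hidden}.

\subsection{Dropout}

A \emph{filter} $f=(f^1,\dots,f^{L+1})$ is a list of $\{0,1\}$-valued matrices. In $f\odot w$, each $A_k$ is multiplied entrywise by $f^k$ and the biases are left alone. For \emph{dropconnect}, all entries are independent and vanish with probability $p$. For \emph{original dropout}, $f^1$ consists of ones, and the columns of $f^2,\dots,f^{L+1}$ are independently all zero with probability $p$ and all one otherwise. Also deleting the incoming weights of a dropped neuron, as is done in~\cite{DS}, changes neither the output nor the update below.

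\begin{definition}[Dropout SGD]
Let $w_0$ and $\alpha_t\ge0$ be deterministic. Let the samples $\xi_t=(X_t,Y_t)\sim\mu$ and the filters $f_t$ form two independent i.i.d.\ sequences. Given a loss $\ell$, put $g(w,\xi_t):=\nabla_w\ell(F(X_t,w),Y_t)$. \emph{Dropout SGD} is the recursion
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\alpha_tf_t\odot g(f_t\odot w_t,\xi_t)=w_t-\alpha_tJ_t^\top e_t .
\end{equation}
Here $\hat y_t:=F(X_t,f_t\odot w_t)$, the vector $e_t:=\nabla\ell(\hat y_t,Y_t)$ is the gradient of $\ell$ in its first argument, and $J_t$ is the Jacobian of $w\mapsto F(X_t,f_t\odot w)$ at $w_t$.
\end{definition}

Sampling with replacement from a finite data set is the case in which $\mu$ is an empirical distribution. A random initialisation can be handled by conditioning on it.

\subsection{Percolation theory}

An edge is \emph{open} if its filter entry is $1$, and \emph{closed} otherwise. A \emph{crossing} is a directed open path from layer $0$ to layer $L+1$, and $\theta$ is the probability that one exists. If every layer has width $W$, original dropout has $\theta=(1-p^W)^L$. For dropconnect we then write $\theta=\theta^{\mathrm{bond}}(p,W,L)$. Given widths $W(n)$, its \emph{critical probability} is
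\[
p_c:=\inf\{p:\theta^{\mathrm{bond}}(p,W(n),n)\to0\text{ as }n\to\infty\}.
\]

\section{Related literature}\label{sec:lit}

\subsection{Percolation theory and random graphs}

The layered model is due to~\cite{DS}. There, $\theta^{\mathrm{bond}}$ is bounded above by $(1-p^{W^2})^{L+1}$, and below by a similar expression with roughly $W^2/4$ in place of $W^2$. For $W(n)^2/\log n\to c$, this gives $e^{-4/c}\le p_c\le e^{-1/c}$. Yao~\cite{Yao} uses cuts between adjacent layers to bound the size of dropconnect networks that approximate a function reliably. That work allows biases but does not consider training.

Our tools for Proposition~\ref{prop:bond} are classical. Harris' inequality~\cite{Harris} states that increasing events of independent edges are positively correlated. We use it to bound $\theta$ below by a product over cuts, as Esary and Proschan did~\cite{EP}, and to bound $\theta$ above by the conditioning argument of Boppana and Spencer~\cite{BS}. What we add is the enumeration of the relevant cuts.

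\subsection{Convergence of dropout}

The closest result to ours is~\eqref{eq:DS}. Senen-Cerda and Sanders~\cite{SCS} prove convergence of projected dropout for a fixed NN. Li, Schmidt-Hieber and Wu~\cite{LSW} analyse dropout SGD in linear models, where the features do not evolve. Mean-field calculations at initialisation indicate that dropout limits the trainable depth~\cite{Schoenholz}, and a phase without learning has been seen numerically at high dropout rates~\cite{Pan}.

Collapse to a constant or simpler network has other known causes. These include inactive neurons in deep and narrow ReLU networks~\cite{Lu}, attraction to invariant sets by gradient noise~\cite{Chen}, and explicit weight penalties~\cite{Landau}. We know of no earlier result that ties such a collapse to $\theta$, or that finds the time scale $\theta^{-2}$.

\subsection{Regularisation of dropout}

Dropout on the inputs of a linear model acts as a ridge penalty, weighted by the second moments of the features~\cite{Srivastava,Wager}. We apply this known fact to the output layer. We combine it with the squared-distance estimate of online gradient descent~\cite{Zinkevich}, which tolerates features that change arbitrarily between steps.

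The penalty disappears if the features tend to zero. Glorot and Bengio~\cite{GB} observed that the top layer of a logistic network is pushed in just this direction when the layers below are uninformative. The central step of our proof shows that, under dropout, this push has a bounded total effect.

\section{Percolation Theory for Dropconnect}\label{sec:perc}

A hidden layer blocks every path if each of its neurons has lost either all incoming or all outgoing edges. There are $2^W$ ways to make these choices, and each closes $W^2$ edges. The next result says that all other cuts are negligible in comparison.

\begin{proposition}\label{prop:bond}
Fix $p\in(0,1)$. As $W\to\infty$, uniformly in $L\ge1$,
\[
\theta^{\mathrm{bond}}(p,W,L)=\exp\bigl(-(1+o(1))\,L\,2^Wp^{W^2}\bigr).
\]
In particular, if $W(n)^2/\log n\to c\in(0,\infty)$, then $p_c=e^{-1/c}$.
\end{proposition}

The upper end of the interval in~\cite{DS} is thus the true critical probability. The proposition also sharpens the consequences of~\eqref{eq:DS} for NNs without biases, by a factor $2^W$ in the exponent.

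\section{Breakdown of Dropout in Networks with Biases}\label{sec:break}

Percolation enters through the following lemma. Its statement about the output is in~\cite{DS}.

\begin{lemma}\label{lem:blind}
If $f_t$ has no crossing, then $\hat y_t$ and $J_t$ are functions of $(w_t,f_t)$ alone.
\end{lemma}

In such a step, the NN is in effect trained on $\bar\ell(z):=\E\,\ell(z,Y)$, the risk of predicting $z$ without seeing the input.

\subsection{The percolation problem with biases}

We use three assumptions. None of them restricts the widths, activations, parameters or filter distribution of layers $1,\dots,L-2$.

\begin{assumption}\label{ass:loss}
For every label $y$, the function $\ell(\cdot,y)$ is non-negative, convex and differentiable, with $|\nabla\ell(z,y)|\le G_0(1+|z|)$. The function $\bar\ell$ is finite and twice continuously differentiable, has a positive definite Hessian everywhere, and has a minimiser $z_*$.
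\end{assumption}

\begin{assumption}\label{ass:top}
The activation $\sigma_{L+1}$ is the identity. Layers $L-1$ and $L$ have width at most $W$, and $|\sigma_{L-1}|,|\sigma_L|\le H$. Moreover, $\sigma_L$ is $\kappa$-Lipschitz and $|\sigma_L'|\le\kappa$.
\end{assumption}

\begin{assumption}\label{ass:filter}
The filters $(f^1,\dots,f^{L-1})$, $f^L$ and $f^{L+1}$ are independent. The last two are distributed as in dropconnect or original dropout with parameter $p$.
\end{assumption}

Assumption~\ref{ass:loss} covers the quadratic loss $|z-y|^2/2$ with bounded labels, for which $z_*=\E Y$. It also covers the logistic loss when both classes have positive probability.

Let $\Delta_t:=a_t-(0,z_*)$ and $B:=(1+WH^2)^{1/2}$. Under Assumption~\ref{ass:top},
\begin{equation}\label{eq:sup}
\sup_x|F(x,w_t)-z_*|\le B|\Delta_t| .
\end{equation}
This remains true if the weights are multiplied by any numbers in $[0,1]$. A small $\Delta_t$ therefore makes the full NN, its weight-scaled version and all its subnetworks nearly constant.

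Our first theorem recovers the time scale of~\eqref{eq:DS} for arbitrary biases and any filter distribution.

\begin{theorem}\label{thm:first}
Let Assumptions~\ref{ass:loss} and~\ref{ass:top} hold, and let $\sum_t\alpha_t^2\le S$. Put $C_0:=B^2G_0^2\bigl((1+|z_*|)^2+B^2\bigr)$. Then, for all $T$,
\[
\E|\Delta_T|^2\le e^{C_0S}\bigl(|\Delta_0|^2+C_0S+2\bar\ell(z_*)\,\theta\,\tau_T\bigr).
\]
\end{theorem}

With small steps, an NN that starts near the constant predictor thus stays near it while $\tau_T\ll1/\theta$. Our main result shows that this predictor is also attracting, and that it holds the NN for much longer. To describe the approach, define for $\gamma>0$ the \emph{transient}
\begin{equation}\label{eq:beta}
\beta_s:=|\Delta_0|^2e^{-\gamma\tau_s}+\sum_{t\ge0}\alpha_t^2\,e^{-\gamma\max\{\tau_s-\tau_{t+1},\,0\}} .
\end{equation}
It is non-increasing in $s$, and $\beta_0=|\Delta_0|^2+\sum_t\alpha_t^2$. If $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, then $\beta_s\to0$ by dominated convergence.

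\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:loss}--\ref{ass:filter} hold. Let $\delta\in(0,1)$ and $S,K_0,\eta_0>0$, with $\sum_t\alpha_t^2\le S$ and $|\Delta_0|,|u_0|\le K_0$. There are $c,C,\gamma>0$, depending only on $\delta,S,K_0,\eta_0$ and on $p,W,H,\kappa,\sigma_L,G_0,\bar\ell$, with the following property. Suppose that
\[
\theta^2\tau_T\le c,
\]
and that at least one of these conditions holds:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\sigma_L>0$ and $|\sigma_L'|\le\kappa\sigma_L$;
\item initially $|\sigma_L(b_{L,i})|\ge\eta_0$ for every neuron $i$ of layer $L$, and $\beta_0\le c$.
\end{enumerate}
Then there is an event $\CG$ with $\PP(\CG)\ge1-\delta$ such that, for all $s\le T$,
\begin{equation}\label{eq:collapse}
\E\Bigl[\one_{\CG}\sup_x|F(x,w_s)-z_*|^2\Bigr]\le C(\beta_s+\theta^2).
\end{equation}
Furthermore, let $I$ be any set of hidden parameters such that, almost surely, the filtered NN satisfies $\|\partial h_L/\partial w^I\|\le M$ in every step. Then, for all $s\le T$,
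\begin{equation}\label{eq:move}
\E\bigl[\one_{\CG}\,|w_T^I-w_s^I|\bigr]\le CM(\beta_s+\theta^2\tau_T).
\end{equation}
\end{theorem}

The constants do not depend on the depth. Condition (a) holds for the logistic function $1/(1+e^{-z})$, and requires nothing to be small at initialisation. Condition (b) covers, for example, $\tanh$ with non-zero biases. The collapse~\eqref{eq:collapse} needs no gradient bound, so it holds even if gradients explode in the lower layers. Inequality~\eqref{eq:move} is the counterpart of~\eqref{eq:DS}. Its hypothesis always holds for the last hidden layer, with $M=\kappa B$.

\subsubsection{Training times}

\begin{corollary}\label{cor:time}
Consider NNs with $n$ hidden layers and constant width $W(n)$, with logistic $\sigma_{n-1},\sigma_n$ and an affine output. Let the entries of $a_0$ and $u_0$ be bounded uniformly in $n$. Use the quadratic loss with $|Y|\le1$, and $\alpha_t=\alpha/(t+1)^\rho$ with $\alpha>0$ and $\rho\in(1/2,1]$. Then
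\[
\sup_x|F(x,w_{T(n)})-\E Y|\to0\quad\text{in probability as }n\to\infty
\]
in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item Either dropout algorithm is used, $W$ is fixed, $T(n)\to\infty$ and $\theta^2\tau_{T(n)}\to0$.
\item Dropconnect is used, $W\to\infty$, $W=o(\sqrt{\log n})$, and for some $\epsilon>0$,
\[
\exp(n^\epsilon)\le\tau_{T(n)}\le\exp\bigl((2-\epsilon)\,n\,2^Wp^{W^2}\bigr).
\]
\end{enumerate}
\end{corollary}

The lower bounds on the training time only give the NN time to forget its initialisation. Dropout is often combined with a norm constraint~\cite{Hinton,Srivastava}. If the weights and biases of the last hidden layer are constrained, the collapse never ends.

\begin{corollary}\label{cor:forever}
Let Assumptions~\ref{ass:top} and~\ref{ass:filter} hold with $\sigma_L>0$, and use the quadratic loss with $|Y|\le1$. Suppose that $u$ is kept in a fixed ball by projection, that $\alpha_t\to0$ and that $\tau_t\to\infty$. Then, with $C$ independent of the depth,
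\[
\limsup_{t\to\infty}\E\sup_x|F(x,w_t)-\E Y|^2\le C\theta^2 .
\]
\end{corollary}

\subsubsection{Discussion}

\paragraph{The origin of the square.}
Informally, a step without a crossing feeds the output layer noise that is generated by the biases and filters. This pulls $\Delta$ to zero at a rate of order one. Crossings push back with a force of order $\theta$, so $\Delta$ settles at size $\theta$. The gradient of a hidden parameter is proportional to the output weights, and carries information only on a crossing. Each of these two facts contributes a factor $\theta$.

\paragraph{Logistic neurons cannot fall silent.}
The NN could also remove the noise by sending $h_L$ to zero while keeping its output weights. Under condition (a), however, the drift of $u$ is at most a constant times $\E|\hat y_t-z_*|^2$, up to a term of order $\theta^2$. This same quantity is the rate at which $|\Delta_t|^2$ is dissipated. Hence $u$ travels only a bounded distance, and $h_L$ stays away from zero.

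\paragraph{Mini-batches.}
The proofs of Theorems~\ref{thm:first} and~\ref{thm:main} use only the conditional mean of an update and almost sure bounds on its norm. Both theorems therefore hold for mini-batch averages too.

\subsection{Interpreting the assumptions}

\subsubsection{Both time scales are attained}

\begin{proposition}\label{prop:sharp}
Let $X$ be uniform on $\{0,1\}$ and $Y=2X-1$. Use the quadratic loss and original dropout on NNs of width one, so that $\theta=q^L$. There is a $C=C(p)$ such that, for all large $L$, there exist
\begin{enumerate}[label=(\roman*),noitemsep]
\item an NN with logistic $\sigma_L$ and $u_0=(1,0)$, and
\item an NN with $\sigma_L(z)=\min\{1,\max\{0,z\}\}$ and $u_0=(3,-1)$,
\end{enumerate}
both satisfying Assumptions~\ref{ass:loss}--\ref{ass:filter} and $\Delta_0=0$, with the following property. For every $\epsilon>0$ there are a time $T$ and step sizes with $\sum_t\alpha_t^2\le\epsilon$ such that
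\[
\PP\bigl(F(1,w_T)-F(0,w_T)>1/4\bigr)\ge1-\epsilon,
\]
where $\tau_T\le C/\theta^2$ in case (i) and $\tau_T\le4/\theta$ in case (ii).
\end{proposition}

For small $\epsilon$, the NN in (i) satisfies both (a) and (b). The condition $\theta^2\tau_T\le c$ is therefore optimal up to the value of $c$. The NN in (ii) has $\sigma_L(b_L)=0$. It shows that the time scale of Theorem~\ref{thm:first} is optimal, and that Theorem~\ref{thm:main} is false if (a) and (b) are both dropped.

\subsubsection{Arbitrary networks}

Two elementary statements need none of Assumptions~\ref{ass:loss}--\ref{ass:filter}. The second is the argument of~\cite{DS} applied layer by layer. For $0\le k\le L$, let $\theta_k$ be the probability of an open path from layer $k$ to the output, so that $\theta_0=\theta$. Let $w^{[k]}$ collect $A_1,\dots,A_{k+1}$ and $b_1,\dots,b_k$.

\begin{proposition}\label{prop:any}
The following hold for all activations, biases, losses, step sizes and filter distributions.
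\begin{enumerate}[label=(\roman*)]
\item If two data distributions have the same label marginal, then the corresponding laws of $(w_0,\dots,w_T)$ are within total variation distance $1-(1-\theta)^T\le T\theta$.
\item Let $g$ in the first expression of~\eqref{eq:sgd} be the gradient or a clipped version of it, with $\sup_w\E|g(w,\xi_0)|\le M$. Then $\E|w_T^{[k]}-w_0^{[k]}|\le M\theta_k\tau_T$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

We showed that the percolation problem of dropout persists in NNs with biases, where it takes a different form. Under the conditions of Theorem~\ref{thm:main}, the NN is driven to a constant function and remains there for a time of order at least $\theta^{-2}$. This exponent is optimal. We also determined the decay rate of $\theta$ and the critical probability for dropconnect.

Several cases remain open. For activations with zeros and a large initial output layer, we do not prove a collapse. Without a norm constraint, we also do not reach the scale $\theta^{-2}$ for step sizes that are not square-summable. Unbounded activations in the last two hidden layers are covered only by Proposition~\ref{prop:any}. Finally, our constants grow quickly with the width, and we have not tried to optimise them.

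\appendix

\section{Auxiliary lemmas}\label{app:A}

Let $\E_t$ denote expectation given the samples and filters of all steps before $t$. Within step $t$, we write $A$ for the current $A_{L+1}$ and $A^i$ for its $i$th column. We write $h=\sigma_L(\zeta)$ for the output of layer $L$ of the filtered NN. Put
\[
r_t:=\hat y_t-z_*,\qquad\varepsilon_t:=\E_t|r_t|^2,\qquad\bar e_t:=\nabla\bar\ell(\hat y_t).
\]
By dominated convergence, $\nabla\bar\ell(z)=\E\nabla\ell(z,Y)$.

Let $J_t^a$, $J_t^u$ and $J_t^I$ be the blocks of columns of $J_t$ that belong to $a$, $u$ and $I$. The block $J_t^a$ is the map $(A',b')\mapsto(f_t^{L+1}\odot A')h+b'$. Hence
\[
\|J_t^a\|\le B,\qquad J_t^a\Delta_t=r_t,\qquad|r_t|\le B|\Delta_t| .
\]
It follows that $|(J_t^a)^\top e_t|\le BG_0(1+|z_*|+B|\Delta_t|)$. Expanding the square in~\eqref{eq:sgd} and using Cauchy--Schwarz gives
\begin{equation}\label{eq:square}
|\Delta_{t+1}|^2\le|\Delta_t|^2-2\alpha_t\langle r_t,e_t\rangle+C_0\alpha_t^2(1+|\Delta_t|^2).
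\end{equation}
Each $\Delta_t$ is a bounded random variable, by induction on $t$. Since $|h_{L-1}|^2+1\le B^2$, the chain rule also gives
\begin{equation}\label{eq:Ju}
\|J_t^u\|^2\le B^2\sum_i|A^i|^2\sigma_L'(\zeta_i)^2\le\kappa^2B^2|\Delta_t|^2 .
\end{equation}
So far, only Assumptions~\ref{ass:loss} and~\ref{ass:top} were used. In the rest of this appendix we add Assumption~\ref{ass:filter}.

Fix $K\ge|\Delta_0|$ and $D>0$, and define the stopping time
\[
\nu:=\inf\{t:|\Delta_t|>K\text{ or }|u_t-u_0|>D\}.
\]
Let $G:=G_0(1+|z_*|+BK)$. By Assumption~\ref{ass:loss} and compactness, there are $\lambda,\Lambda>0$ such that, on $\{t<\nu\}$,
\begin{equation}\label{eq:local}
|e_t|,|\bar e_t|\le G,\qquad\langle r_t,\bar e_t\rangle\ge\lambda|r_t|^2,\qquad|\bar e_t|\le\Lambda|r_t| .
\end{equation}
The constants $G,\lambda,\Lambda$ and $C_1:=C_0(1+K^2)$ depend on $K$ but \emph{not on $D$}. Suppose further that $\eta>0$ satisfies
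\begin{equation}\label{eq:eta}
\E_th_i^2\ge\eta^2\quad\text{on }\{t<\nu\},\text{ for all $i$ and $t$},
\end{equation}
and set
\[
m:=\Bigl(2+\frac{1+2B^2}{pq\eta^2}\Bigr)^{-1},\qquad\gamma:=\lambda m,\qquad Q:=\frac{4G^2B^2}{\gamma}.
\]

\begin{lemma}\label{lem:step}
The following hold on $\{t<\nu\}$.
\begin{enumerate}[label=(\roman*)]
\item $\varepsilon_t\ge pq\sum_i|A^i|^2\,\E_th_i^2$, and $\varepsilon_t\ge m|\Delta_t|^2$.
\item Let $U$ be $r_t$ or a block of columns of $J_t$. If $\|U\|\le M|\Delta_t|$, then $|\E_t[U^\top(e_t-\bar e_t)]|\le2GM\theta|\Delta_t|$.
\item $\E_t|\Delta_{t+1}|^2\le|\Delta_t|^2-\lambda\alpha_t\varepsilon_t+Q\theta^2\alpha_t+C_0\alpha_t^2(1+|\Delta_t|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The filter $f_t^{L+1}$ is independent of $h$ and of the past. For both algorithms, the entries within one of its rows are independent with variance $pq$. Given $h$ and the past, the $j$th coordinate of $r_t$ therefore has variance $pq\sum_iA_{ji}^2h_i^2$. Summing over $j$ proves the first claim. With~\eqref{eq:eta}, it gives $|A|^2\le\varepsilon_t/(pq\eta^2)$. Also $|b_{L+1}-z_*|\le|r_t|+B|A|$, so
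\[
|\Delta_t|^2\le2\varepsilon_t+(1+2B^2)|A|^2\le\varepsilon_t/m .
\]

(ii) Condition on $f_t$ as well. If there is no crossing, then $U$ and $\hat y_t$ are determined, by Lemma~\ref{lem:blind}. The label $Y_t$ still has its original law, so $U^\top(e_t-\bar e_t)$ has mean zero. A crossing has probability $\theta$, and $|e_t-\bar e_t|\le2G$.

(iii) By~\eqref{eq:local} and (ii) with $U=r_t$,
\[
2\E_t\langle r_t,e_t\rangle\ge2\lambda\varepsilon_t-4GB\theta|\Delta_t| .
\]
By the arithmetic--geometric mean inequality and (i), $4GB\theta|\Delta_t|\le\gamma|\Delta_t|^2+Q\theta^2\le\lambda\varepsilon_t+Q\theta^2$. Substitute this into~\eqref{eq:square}.
\end{proof}

\begin{lemma}\label{lem:stopped}
Let $\sum_t\alpha_t^2\le S$, and put $d_t:=\E[|\Delta_t|^2\one_{\{t<\nu\}}]$. Let $I$ and $M$ be as in Theorem~\ref{thm:main}. There is a $C$, depending only on $S,B,G,\Lambda,C_1,Q$ and $\gamma$, such that for all $s\le T$,
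\begin{align}
\E|\Delta_{T\wedge\nu}|^2+\lambda\,\E\sum_{t<T\wedge\nu}\alpha_t\varepsilon_t&\le|\Delta_0|^2+Q\theta^2\tau_T+C_1\sum_t\alpha_t^2,\label{eq:budget}\\
d_s&\le C\bigl(\beta_s+\theta^2\min\{1,\tau_s\}\bigr),\label{eq:d}\\
\E|w^I_{T\wedge\nu}-w^I_{s\wedge\nu}|&\le CM(\beta_s+\theta^2\tau_T).\label{eq:disp}
\end{align}
\end{lemma}

\begin{proof}
Multiply Lemma~\ref{lem:step}(iii) by $\one_{\{t<\nu\}}$, take expectations and sum over $t<T$. This gives~\eqref{eq:budget}.

Since $\{t+1<\nu\}\subset\{t<\nu\}$, parts (i) and (iii) of that lemma give
\begin{equation}\label{eq:rec}
d_{t+1}\le(1-\gamma\alpha_t)d_t+Q\theta^2\alpha_t+C_1\alpha_t^2 .
\end{equation}
Use $1-\gamma\alpha_t\le e^{-\gamma\alpha_t}$ and iterate to find
\[
d_s\le|\Delta_0|^2e^{-\gamma\tau_s}+\sum_{t<s}(Q\theta^2\alpha_t+C_1\alpha_t^2)\,e^{-\gamma(\tau_s-\tau_{t+1})}.
\]
The sum $\sum_{t<s}\alpha_te^{-\gamma(\tau_s-\tau_{t+1})}$ is at most $\tau_s$. As $\alpha_t\le\sqrt S$, it is also at most $e^{\gamma\sqrt S}\int_0^{\tau_s}e^{-\gamma(\tau_s-\tau)}\,d\tau\le e^{\gamma\sqrt S}/\gamma$. This proves~\eqref{eq:d}, with constant $\max\{1,C_1,Q,Qe^{\gamma\sqrt S}/\gamma\}$.

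For~\eqref{eq:disp} we let $C$ change from line to line. Put $g_t^I:=(J_t^I)^\top e_t$. Because $I$ is hidden, $\|J_t^I\|\le M|A|\le M|\Delta_t|$. On $\{t<\nu\}$ we thus have $|g_t^I|\le GM|\Delta_t|$. By~\eqref{eq:local} and Lemma~\ref{lem:step}(ii), we also have
\[
|\E_tg_t^I|\le M\Lambda B|\Delta_t|^2+2GM\theta|\Delta_t|\le CM(|\Delta_t|^2+\theta^2).
\]
Split each increment into its conditional mean and a martingale difference. The latter are orthogonal in $L^2$, so
\[
\E|w^I_{T\wedge\nu}-w^I_{s\wedge\nu}|\le CM\sum_{t=s}^{T-1}\alpha_t(d_t+\theta^2)+GM\Bigl(\sum_{t=s}^{T-1}\alpha_t^2d_t\Bigr)^{1/2}.
\]
By~\eqref{eq:beta}, $\sum_{t\ge s}\alpha_t^2\le\beta_s$. By~\eqref{eq:d}, $d_t\le C(\beta_s+\theta^2\tau_T)$ for $s\le t\le T$. These two facts bound the square root by $C(\beta_s+\theta^2\tau_T)$. Finally, summing~\eqref{eq:rec} gives
\[
\gamma\sum_{t=s}^{T-1}\alpha_td_t\le d_s+Q\theta^2\tau_T+C_1\beta_s\le C(\beta_s+\theta^2\tau_T).\qedhere
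\]
\end{proof}

\section{Remaining proofs}\label{app:B}

\begin{proof}[Proof of Proposition~\ref{prop:bond}]
All asymptotics are for $W\to\infty$ and do not involve $L$.

\emph{Upper bound.} For $1\le k\le L$, let $\CB_k$ be the event that each vertex of layer $k$ has no open incoming edge or no open outgoing edge. Then
\[
\PP(\CB_k)=(2p^W-p^{2W})^W=(1+o(1))2^Wp^{W^2}.
\]
On $\CB_{k-1}\cap\CB_k$ there are a set $V$ in layer $k-1$ with no open incoming edges, and a set $V'$ in layer $k$ with no open outgoing edges, such that every open edge between the two layers runs from $V$ to $V'$. If these sets have sizes $i$ and $j$, this closes $Wi+Wj+W^2-ij\ge W^2+W(i+j)/2$ edges. A union bound gives
\[
\PP(\CB_{k-1}\cap\CB_k)\le p^{W^2}(1+p^{W/2})^{2W}=O(p^{W^2}).
\]
Let $\pi$ be $\PP(\CB_k)$ minus this bound, so that $\pi=(1+o(1))2^Wp^{W^2}$.

Let $\CN_k$ be the increasing event that none of $\CB_1,\dots,\CB_k$ occurs. For $k\ge2$, the event $\CB_k$ is independent of $\CN_{k-2}$, and $\CB_k\cap\CB_{k-1}$ is decreasing. By Harris' inequality, for large $W$,
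\[
\PP(\CB_k\cap\CN_{k-1})=\PP(\CB_k\cap\CN_{k-2})-\PP(\CB_k\cap\CB_{k-1}\cap\CN_{k-2})\ge\pi\PP(\CN_{k-2})\ge\pi\PP(\CN_{k-1}).
\]
Hence $\theta\le\PP(\CN_L)\le(1-\pi)^L\le e^{-\pi L}$.

\emph{Lower bound.} Take $k\ge0$ and vertex sets $V_0,\dots,V_{k+1}$ in consecutive layers, with sizes $n_0=W$, $n_{k+1}=0$ and $0<n_i<W$ for $1\le i\le k$. The associated \emph{cut} consists of all edges from $V_i$ to the complement of $V_{i+1}$, for $0\le i\le k$. If there is no crossing, then some cut is entirely closed. Indeed, take the sets of vertices reached from the input, from the last layer that is fully reached to the first that is not reached at all.

Since $n_i(W-n_{i+1})-(W-n_i)n_{i+1}=W(n_i-n_{i+1})$, the number of edges in a cut is
\[
\sum_{i=0}^kn_i(W-n_{i+1})=W^2+\sum_{i=1}^{k-1}(W-n_i)n_{i+1}.
\]
For a given $k$ and starting layer, the probabilities that the cuts are closed thus sum to $p^{W^2}Z_k$, where
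\[
Z_k:=\sum_{0<n_1,\dots,n_k<W}\ \prod_{i=1}^k\binom W{n_i}\prod_{i=1}^{k-1}p^{(W-n_i)n_{i+1}} .
\]
Here $Z_0=1$ and $Z_1=2^W-2$. We claim that $\sum_{k\ge2}Z_k=o(2^W)$.

Mark $i\in\{1,\dots,k\}$ \emph{high} if $n_i>W/2$ and \emph{low} otherwise, and fix the pattern of marks. Let $j_i:=\min\{n_i,W-n_i\}\ge1$. The exponent $(W-n_i)n_{i+1}$ is at least $j_iW/2$ for a high--high pair, and we charge it to $i$. It is at least $j_{i+1}W/2$ for a low--low pair, and we charge it to $i+1$. For a low--high pair it is at least $W^2/4$. Summing over a charged index contributes at most
\[
\omega:=(1+p^{W/2})^W-1,
\]
which tends to $0$ and is at least $p^{W/2}$. An uncharged index contributes at most $2^W$, and each maximal run of equal marks contains exactly one such index.

Suppose that the pattern has $r\ge1$ low--high pairs. It then has $N\le2r+2\le4r$ runs, and contributes at most $(2^Wp^{W^2/16})^N\omega^{k-N}\le\omega^k$ for large $W$. The two constant patterns contribute at most $2^W\omega^{k-1}$ each. Each of the other $k-1$ patterns is a high run followed by a low run. It contributes at most $R\omega^{k-2}$, where
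\[
R:=\sum_{i,j\ge1}\binom Wi\binom Wjp^{ij}\le2(W+1)^{W^{2/3}}(1+p)^W+4^Wp^{W^{4/3}}=o(2^W).
\]
Here we split the sum according to whether $\min\{i,j\}\le W^{2/3}$. Altogether,
\[
\sum_{k\ge2}Z_k\le\sum_{k\ge2}\bigl((2\omega)^k+2^{W+1}\omega^{k-1}+(k-1)R\omega^{k-2}\bigr)=o(2^W).
\]

There are $L+1$ starting layers for $k=0$, and at most $L$ for $k\ge1$. The closing probabilities of all cuts therefore sum to at most $(1+o(1))L2^Wp^{W^2}$, and each is at most $p^{W^2}=o(1)$. By Harris' inequality,
\[
\theta\ge\prod_{\text{cuts}}\bigl(1-\PP(\text{the cut is closed})\bigr)\ge\exp\bigl(-(1+o(1))L2^Wp^{W^2}\bigr).
\]
Finally, if $W^2/\log n\to c$, then $n2^Wp^{W^2}=n^{1+c\log p+o(1)}$. This gives $p_c=e^{-1/c}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Call a neuron \emph{live} if it lies in the output layer or has an open path to it. Without a crossing, no input neuron is live. Every open edge into a live neuron starts at a live neuron. By induction over the layers, the pre-activation of a live neuron therefore does not depend on the input. This covers $\hat y_t$.

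By the chain rule, an entry of $J_t$ is a sum over open paths to the output. For a bias these paths start at its neuron, and for a weight they start with its edge. Each term is a product of weights and of values of $\sigma_k$ and $\sigma_k'$ at neurons on the path. All these neurons are live.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
By convexity, $\langle r_t,e_t\rangle\ge\ell(\hat y_t,Y_t)-\ell(z_*,Y_t)$. Condition on the past and on $f_t$. Without a crossing, the right-hand side has mean $\bar\ell(\hat y_t)-\bar\ell(z_*)\ge0$, by Lemma~\ref{lem:blind}. With a crossing, its mean is at least $-\bar\ell(z_*)$, because $\ell\ge0$. Thus $\E_t\langle r_t,e_t\rangle\ge-\theta\bar\ell(z_*)$, and~\eqref{eq:square} gives
\[
1+\E|\Delta_{t+1}|^2\le(1+C_0\alpha_t^2)(1+\E|\Delta_t|^2)+2\bar\ell(z_*)\theta\alpha_t .
\]
Iterating yields $1+\E|\Delta_T|^2\le e^{C_0S}(1+|\Delta_0|^2+2\bar\ell(z_*)\theta\tau_T)$. Now use $e^{C_0S}-1\le C_0Se^{C_0S}$.
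\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We choose $K,D,\eta$ and $c$ such that~\eqref{eq:eta} holds and $\PP(\nu\le T)\le\delta$. The theorem then follows with $\CG:=\{\nu>T\}$ from~\eqref{eq:sup}, \eqref{eq:d} and~\eqref{eq:disp}. By Markov's inequality,
\begin{equation}\label{eq:exit}
\PP(\nu\le T)\le\frac{\E|\Delta_{T\wedge\nu}|^2}{K^2}+\frac{\E|u_{T\wedge\nu}-u_0|}{D}.
\end{equation}

\emph{Case (a).} The order in which the constants are chosen matters. First define $K$ by
\[
K^2:=2e^{C_0S}(2+K_0^2)/\delta .
\]
This fixes $G,\lambda,\Lambda$ and $C_1$. Next put
\[
C_2:=\kappa B\Bigl(\frac{\Lambda}{\sqrt{pq}}+G\Bigr),\qquad
D:=\frac2\delta\Bigl(\frac{C_2}{\lambda}(K_0^2+1+C_1S)+\kappa BG\bigl(1+K\sqrt S\bigr)\Bigr).
\]
On $\{t<\nu\}$ we have $|\zeta_i|\le B|u_t|\le B(K_0+D)$. Hence~\eqref{eq:eta} holds with
\[
\eta:=\min\{\sigma_L(z):|z|\le B(K_0+D)\}>0 .
\]
This fixes $m,\gamma$ and $Q$. Last, let $c:=\min\{m,1/Q\}$.

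We bound the first term of~\eqref{eq:exit}. Dropping the negative term in Lemma~\ref{lem:step}(iii) gives
\[
1+\E|\Delta_{(t+1)\wedge\nu}|^2\le(1+C_0\alpha_t^2)(1+\E|\Delta_{t\wedge\nu}|^2)+Q\theta^2\alpha_t .
\]
Since $Q\theta^2\tau_T\le1$, it follows that $\E|\Delta_{T\wedge\nu}|^2\le e^{C_0S}(2+K_0^2)=\delta K^2/2$.

For the second term, work on $\{t<\nu\}$. Combine~\eqref{eq:Ju}, the hypothesis $|\sigma_L'|\le\kappa\sigma_L$ and Lemma~\ref{lem:step}(i):
\[
\E_t\|J_t^u\|^2\le\kappa^2B^2\sum_i|A^i|^2\,\E_th_i^2\le\frac{\kappa^2B^2}{pq}\,\varepsilon_t .
\]
This bound does not involve $\eta$, which is what makes the choice of $D$ possible. By Cauchy--Schwarz and~\eqref{eq:local},
\[
|\E_t[(J_t^u)^\top\bar e_t]|\le\frac{\kappa B\Lambda}{\sqrt{pq}}\,\varepsilon_t .
\]
By~\eqref{eq:Ju} and Lemma~\ref{lem:step}(ii) and (i),
\[
|\E_t[(J_t^u)^\top(e_t-\bar e_t)]|\le2\kappa BG\theta|\Delta_t|\le\kappa BG\bigl(m|\Delta_t|^2+\theta^2/m\bigr)\le\kappa BG\bigl(\varepsilon_t+\theta^2/m\bigr).
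\]
The conditional mean of $(J_t^u)^\top e_t$ thus has norm at most $C_2\varepsilon_t+\kappa BG\theta^2/m$. The vector itself has norm at most $\kappa BGK$. Splitting the increments into conditional means and martingale differences, we obtain
\[
\E|u_{T\wedge\nu}-u_0|\le C_2\,\E\sum_{t<T\wedge\nu}\alpha_t\varepsilon_t+\kappa BG\,\frac{\theta^2\tau_T}{m}+\kappa BGK\sqrt S .
\]
By~\eqref{eq:budget} and $\theta^2\tau_T\le c$, the right-hand side is at most $\delta D/2$. Hence $\PP(\nu\le T)\le\delta$.

\emph{Case (b).} Take $K:=K_0$ and $D:=\eta_0/(2\kappa)$. On $\{t<\nu\}$, the current biases satisfy $|\sigma_L(b_{L,i})|\ge\eta_0/2$. Row $i$ of $f_t^L$ vanishes with probability at least $p^W$, and then $h_i=\sigma_L(b_{L,i})$. Hence~\eqref{eq:eta} holds with $\eta:=p^{W/2}\eta_0/2$.

Apply~\eqref{eq:budget} to the first term of~\eqref{eq:exit}. Apply~\eqref{eq:disp} with $s=0$, $w^I=u$ and $M=\kappa B$ to the second. This gives $\PP(\nu\le T)\le C'(\beta_0+\theta^2\tau_T)$, where $C'$ depends only on the quantities listed in the theorem. Take $c:=\delta/(2C')$.

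To obtain one set of constants for both cases, take the smaller $c$, the smaller $\gamma$ and the larger $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Fix $\delta$ and apply case (a) of Theorem~\ref{thm:main}. By Markov's inequality, it suffices to show that $\theta^2\tau_T\le c$ for large $n$ and that $C(\beta_T+\theta^2)\to0$, where $C$ is the constant in~\eqref{eq:collapse}. Split the sum in~\eqref{eq:beta} according to whether $\tau_{t+1}\le\tau_T/2$. If not, then $t+1>\tau_T/(2\alpha)$. Hence
\begin{equation}\label{eq:betabound}
\beta_T\le(K_0^2+S)e^{-\gamma\tau_T/2}+O(\tau_T^{1-2\rho}).
\end{equation}
In case (i) the constants do not depend on $n$, while $\tau_T\to\infty$ and $\theta^2\tau_T\to0$. The claim follows.

In case (ii) we follow the constants through the proof of case (a). We may take $H=\kappa=G_0=\lambda=\Lambda=1$ and $K_0=O(W)$, so that $C_0=O(W^2)$. Then $K,G,C_1,C_2$ and $D$ are at most $e^{O(W^2)}=n^{o(1)}$, and $\eta\ge\frac12e^{-B(K_0+D)}$. Therefore $C$, $1/c$ and $1/\gamma$ are at most $\exp(n^{o(1)})$. Since $n2^Wp^{W^2}=n^{1-o(1)}$, Proposition~\ref{prop:bond} gives $\theta^2\le\theta^2\tau_T\le\exp(-n^{1-o(1)})$. Finally, $C\beta_T\to0$ by~\eqref{eq:betabound} and $\tau_T\ge\exp(n^\epsilon)$.
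\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:forever}]
Because $u_t$ stays in a fixed ball, $h_i\ge\eta$ at all times for some $\eta>0$. For the quadratic loss, $\bar e_t=r_t$ and $|e_t-\bar e_t|=|Y_t-\E Y|\le2$, whatever the size of $\Delta_t$. The proof of Lemma~\ref{lem:step} uses $t<\nu$ only to obtain such bounds, and it does not use the update of $u$. The lemma therefore holds for all $t$, with $\lambda=G=1$. Once $C_0\alpha_t\le\gamma/2$, it gives
\[
\E|\Delta_{t+1}|^2\le(1-\gamma\alpha_t/2)\,\E|\Delta_t|^2+\alpha_t(Q\theta^2+C_0\alpha_t).
\]
As $\alpha_t\to0$ and $\tau_t\to\infty$, it follows that $\limsup_t\E|\Delta_t|^2\le2Q\theta^2/\gamma$. Now apply~\eqref{eq:sup}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For $k<L$, take $\sigma_k(z)=\min\{1,\max\{0,z\}\}$ and $(A_k,b_k)=(3,-1)$. Under every filter, the pre-activations of these layers lie in $\{-1,2\}$, where $\sigma_k'=0$. These layers never move, and they pass on $X$ unless a neuron is dropped.

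Write $(v,b)$ for the weight and bias of layer $L$, and $(A,b')$ for those of the output. Let $\chi_k$ indicate that hidden neuron $k$ is kept. Then
\[
\hat y=b'+A\chi_L\,\sigma_L(b+vX\chi_1\cdots\chi_{L-1}).
\]
Put $\vartheta:=\theta/2$, $\phi_0:=\sigma_L(b)$, $\phi_1:=\sigma_L(b+v)$ and $y_x:=F(x,w)=b'+A\phi_x$. The event $X\chi_1\cdots\chi_L=1$ has probability $\vartheta$ and forces $Y=1$. Also $\E Y=\E[\chi_LY]=0$. The gain over the zero predictor is therefore
\begin{equation}\label{eq:gain}
\Gamma:=\tfrac12-\E\,\ell(\hat y,Y)=\vartheta(y_1-y_0)-\tfrac12\bigl(p\,b'^2+(q-\vartheta)y_0^2+\vartheta y_1^2\bigr).
\end{equation}

\emph{Reduction to a flow.} Consider $\dot w=\nabla\Gamma(w)$ in the four moving parameters, started from $A=b'=0$. Along this flow, $\Gamma$ is non-decreasing and lies in $[0,1/2]$. By Cauchy--Schwarz, $|w(\tau)-w(0)|^2\le\tau/2$, so the flow exists for all time. From $\Gamma\ge0$ and $y_1-y_1^2/2\le1/2$ we get
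\[
p\,b'^2+(q-\vartheta)y_0^2+2\vartheta y_0\le\vartheta .
\]
For large $L$ this forces $|b'|,|y_0|\le1/4$.

It now suffices to find a time $\tau_*$ of the stated size at which $y_1>1/2$, since then $y_1-y_0>1/4$. Indeed, fix $L$, and take $\alpha_t=\tau_*/T$ for $t<T$ and $\alpha_t=0$ afterwards. As $T\to\infty$, we have $\sum_t\alpha_t^2\to0$, and $w_T\to w(\tau_*)$ in probability. The latter is the usual ODE approximation~\cite{KY}. Until the iterates leave a compact neighbourhood of the path, the noise martingale has variance $O(1/T)$ and $\nabla\Gamma$ is Lipschitz, so the inequalities of Doob and Gr\"onwall apply.

\emph{Case (ii).} Here $(v,b)$ does not move, $\phi_0=0$ and $\phi_1=1$. While $y_1\le1/2$, we have $\dot A=\vartheta(1-y_1)\ge\theta/4$ and $A=y_1-b'\le3/4$. This cannot last throughout $[0,4/\theta]$.

\emph{Case (i).} Initially $\partial_A\Gamma=\vartheta(\sigma_L(1)-1/2)>0$. For $\tau\le1$, the flow stays within distance one of its start. On this ball $\|\nabla^2\Gamma\|\le C_3$, with $C_3$ independent of $L$. Hence $\frac{d}{d\tau}|\nabla\Gamma|^2\ge-2C_3|\nabla\Gamma|^2$ there, and
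\[
\Gamma(w(1))=\int_0^1|\nabla\Gamma|^2\,d\tau\ge c_3\vartheta^2
\]
for some $c_3>0$ independent of $L$. Moreover $\Gamma>0$ for all $\tau>0$. Since $A=0$ implies $\Gamma\le0$, and $A$ initially increases, we have $A>0$ for all $\tau>0$. By~\eqref{eq:gain},
\begin{equation}\label{eq:gainup}
\Gamma\le\vartheta A(\phi_1-\phi_0)\le\vartheta A\phi_1(1-\phi_0).
\end{equation}

We claim that $|\nabla\Gamma|\ge\Gamma/5$ while $y_1\le1/2$. If $\phi_1\le1/2$, then
\[
\partial_v\Gamma=\vartheta(1-y_1)A\phi_1(1-\phi_1)\ge\vartheta A\phi_1/4\ge\Gamma/4 .
\]
If $\phi_1>1/2$, then $A=(y_1-b')/\phi_1\le3/2$. Consider the direction $(A(1-\phi_0),0,1,-1)$ in the coordinates $(A,b',v,b)$, which has length at most $5/2$. Along it, $b'$, $\phi_1$ and $y_0$ have derivative zero, and $y_1$ has derivative $A\phi_1(1-\phi_0)$. The derivative of $\Gamma$ is thus $\vartheta(1-y_1)A\phi_1(1-\phi_0)$, which is at least $\Gamma/2$ by~\eqref{eq:gainup}. This proves the claim.

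Consequently $\frac{d}{d\tau}(1/\Gamma)=-|\nabla\Gamma|^2/\Gamma^2\le-1/25$ while $y_1\le1/2$. As $1/\Gamma$ stays positive, $y_1>1/2$ at some time $\tau_*\le1+25/(c_3\vartheta^2)\le C/\theta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
(i) Couple the two runs so that they share all labels and filters. By Lemma~\ref{lem:blind}, their updates agree until the first crossing. There is no crossing in the first $T$ steps with probability $(1-\theta)^T$.

(ii) By the path expansion in the proof of Lemma~\ref{lem:blind}, the update of $w^{[k]}$ vanishes unless $f_t$ has an open path from layer $k$ to the output. Clipping preserves zero coordinates. Given $w_t$ and $f_t$, the update has expected norm at most $\alpha_tM$. Thus $\E|w_{t+1}^{[k]}-w_t^{[k]}|\le\alpha_tM\theta_k$, and summing over $t<T$ completes the proof.
\end{proof}

\end{document}
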